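# Learning by Building: Minimax Policy Learning under Arbitrary Bipartite Network Interference with Irreversible Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrubbers on coal-fired power plants prevent hospitalizations far downwind. They are also expensive and permanent, and their effects can be measured only by installing them. Existing methods for allocating scrubbers under bipartite network interference (BNI) need a correct model for the effects and do not charge for the installations that generate the data. We determine what can be achieved when every community has its own unknown response and every installation is irreversible and paid from one budget. For linear responses we obtain the minimax regret for every number $T$ of construction phases. With $n$ communities, a bounded interference map and at least $\sqrt n$ plants, it has order $n^{-\theta_T}$, where $\theta_T=(3^{T-1}-2^{T-1})/(3^T-2^T)$. Order $\log\log n$ phases attain $n^{-1/3}$, which even free and reversible experiments cannot improve. For a compact, convex, symmetric class of nonlinear responses, vanishing regret is possible if and only if each curve is determined by its values near zero exposure. For analytic responses the minimax regret is $\exp\{-\Theta(\sqrt{\log n})\}$, and we find the constant in the exponent.

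## 1. Introduction

Sulfur dioxide from coal-fired power plants forms fine particles that harm people hundreds of miles away. Scrubbers remove most of these emissions, but a regulator can afford only some of them. Treatment is assigned to plants, outcomes are recorded in communities, and each plant can affect every community. This structure is called bipartite network interference (Zigler and Papadogeorgou, 2021).

Kim et al. (2024) posed the problem of learning the best budget-constrained allocation under arbitrary BNI. They assume that outcomes are linear in exposure, with a slope given by a correctly specified function of covariates. They estimate each plant's total effect and solve a knapsack problem. Their main analysis starts from a "clean slate" with no scrubbers in place. At a tenth of the cost of universal installation, their supplement reports a reduction of 20.9 hospitalizations per 10,000 person-years for the clean-slate policy, against 6.1 for the scrubbers actually built.

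No regulator could have followed that policy, because it is estimated from the installations it replaces. Consider two plants, A and B, and money for one scrubber. If they pollute different towns, the only way to measure the benefit of scrubbing A is to give up B. If their plumes overlap, a scrubber at A is also informative about B. With hundreds of plants, it is unclear whether this indirect information arrives before the money runs out.

We therefore ask two questions. How close can a regulator come to the clean-slate optimum while paying for all of its own data? And how much of the linearity assumption, which Kim et al. list first among their limitations, is needed?

### 1.1 Related Work

The closest papers are Kim et al. (2024) and its extension to fair policies (Kim et al., 2026). The latter obtains $n^{-1/2}$ bounds for Donsker classes of effects and policies. Viviano (2024), Zhang and Imai (2024), Ananth (2026) and Dal Torrione et al. (2026) study policy learning under other forms of interference. In these papers the regret does not include the cost of generating the sample. Harshaw et al. (2023) allow unit-specific linear responses under BNI, as we do, and estimate an average effect. Recent minimax theory for network experiments also concerns estimation (Borusyak et al., 2026; Kandiros et al., 2026; Karwa and Airoldi, 2026).

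Bandit methods do charge for exploration, but they reassign treatment in every round (Gleich et al., 2026; Wang et al., 2026). Baseline measurements and irreversible rollouts have been used to estimate average effects (Xiong et al., 2019; Yu et al., 2022; Cortez et al., 2022) and to tune treatment probabilities across clusters (Viviano and Rudder, 2020). Without interference, Chen (2021) studies bandits with monotone actions. Jacquillat and Li (2024) study irreversible facility openings given the learning rate of a classifier, and also find exponents that improve with the number of rounds.

Several of our tools are borrowed. Logarithmic exploration bonuses come from contextual bandits (Agarwal et al., 2014; Simchi-Levi and Xu, 2022), and pessimistic estimation from offline reinforcement learning (Jin et al., 2021). Our lower bound extends the pigeonhole argument for batched bandits (Perchet et al., 2016; Gao et al., 2019) to a tree of plants. Extrapolating from a small rollout is the idea of Cortez et al. (2022), who treat polynomial responses. Demanet and Townsend (2019) study the stability of analytic extrapolation.

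### 1.2 Contributions and Organization

We show that the best of all affordable allocations can be approached under arbitrary BNI with no covariates, no model for effect heterogeneity and no positivity assumption. For linear responses we give matching upper and lower bounds for every number of phases (Theorem 2). For nonlinear responses we give a necessary and sufficient condition for learnability (Theorem 4) and the rate for analytic curves (Theorem 5). To our knowledge, these are the first minimax results for policy learning under BNI with irreversible interventions.

Section 2 presents the method and results, and Section 3 discusses their limitations. Proofs are in Appendix A.

## 2. Methods

### 2.1 Setup and Objective

**Setup and notation.** There are $J$ intervention units (plants) and $n$ outcome units (communities), linked by an interference map $H\in\mathbb R^{n\times J}$. We identify a treatment vector $A\in\{0,1\}^J$ with the set of treated plants. Put $W=H/J$. As in Kim et al. (2024), the exposure of unit $i$ is $(WA)_i$. Exposure $x$ averts $g_i(x)$ hospitalizations in unit $i$. The curves $g_1,\dots,g_n$ are arbitrary members of a known class $\mathcal G$ of functions on $[0,1]$ that vanish at zero. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

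**Assumptions.**

- **(N1)** *Known map.* $0\le H_{ij}\le\kappa$ and $J^{-1}\sum_jH_{ij}\le1$, where $1\le\kappa\le J$.
- **(C1)** *Irreversible installation from one budget.* Costs $c_j>0$ and the budget $C>0$ are known. The planner builds in $T$ phases, $0=A_0\le A_1\le\dots\le A_T$, and must always satisfy $c\cdot A_T\le C$.
- **(O1)** *Outcomes.* The planner divides one unit of follow-up time into finitely many windows, placed before and between phases. A window of length $s$ under treatment $A$ yields
$$Y_i=b_i-g_i\big((WA)_i\big)+\sigma s^{-1/2}\varepsilon_i,\qquad i=1,\dots,n.$$
The baselines $b_i$ are unknown and arbitrary, $\sigma\ge1$ is known, and $\varepsilon\sim N(0,I_n)$ is drawn afresh in each window.

All of the planner's choices may be adaptive and randomized.

*Remark 1.* Every nonzero nonnegative map satisfies (N1) once it is scaled to have largest row mean one. The bounded maps of Kim et al. correspond to fixed $\kappa$, and the absence of interference to $\kappa=J$.

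*Remark 2.* Our upper bounds use only that $\varepsilon$ has mean zero and covariance at most $I_n$. After enlarging $\sigma$, they cover spatially dependent errors with summable covariances.

**Objective.** The value of an allocation is $V(A)=n^{-1}\sum_ig_i((WA)_i)$. The regret of a planner against the clean-slate oracle is
$$\mathrm{Reg}=\max_{A:\,c\cdot A\le C}V(A)-\mathbb E\,V(A_T).$$
We study
$$\mathcal R_T(\mathcal G)=\sup_{H,c,C}\ \inf_{\text{planners}}\ \sup_{b,\,g_1,\dots,g_n}\mathrm{Reg},\qquad \mathcal R_\infty(\mathcal G)=\inf_T\mathcal R_T(\mathcal G).$$
Two numbers govern the answer:
$$\nu=\sigma\sqrt{\kappa/n},\qquad \eta=\kappa/J.$$
The first measures noise, and the second bounds the influence of one plant on one community. We assume $\nu\le1/3$ throughout.

### 2.2 Policy Learning under Linear Exposure Models

Let $\mathcal L$ consist of the curves $x\mapsto\tau x$ with $|\tau|\le1$. Then $V(A)=v\cdot A$, where $v_j=n^{-1}\sum_iW_{ij}\tau_i$. Up to sign and scale, $v_j$ is the total effect of Kim et al.

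Our planner, the *fair rollout*, repeatedly plans how to spend the whole remaining budget and then builds a random fraction of that plan. Write
$$K(A)=\{p\in\mathbb R^J:\ 0\le p\le 1-A,\ \ c\cdot p\le C-c\cdot A\}.$$
Choose fractions $\alpha_1,\dots,\alpha_{T-1}\in(0,1]$ and $\alpha_T=1$, and positive durations with $s_1+\dots+s_{T-1}\le1$. To allow for trends, let $\delta_t$ bound the change in any baseline between the two windows of phase $t$ described below. Under (O1), $\delta_t=0$. Set $\hat v_0=0$, $r_0=r_T=1$, and
$$r_t=\Big(\frac{\nu^2}{s_t\alpha_t^2}\Big)^{1/3}+\frac{\eta+4\delta_t}{\alpha_t},\qquad 1\le t<T.$$
Phase $t$ has four steps, of which the last two are omitted when $t=T$.

1. **Plan.** Choose $p_t\in K(A_{t-1})$ to maximize the concave function
$$\hat v_{t-1}\cdot p+\frac{48\,r_{t-1}}n\sum_i\log\big\{(Wp)_i+r_t\big\}.\tag{1}$$
2. **Build.** Round $p_t$ to a set $S_t\in K(A_{t-1})$ as in Lemma 4. Form $B_t$ by keeping each plant of $S_t$ independently with probability $\alpha_t$. Set $A_t=A_{t-1}+B_t$.
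3. **Measure.** Use windows of length $s_t/2$ just before and just after the build. Let $D_i$ be the earlier outcome minus the later one.
4. **Estimate.** Put $u=Wp_t$ and $h=WB_t$. Let $\hat\tau_i=D_i/h_i$ if $h_i\ge\alpha_t(u_i+r_t)/4$, and $\hat\tau_i=-1$ otherwise. Set
$$\hat v_{tj}=\frac1n\sum_iW_{ij}\Big(\hat\tau_i-\frac{2r_t}{u_i+r_t}\Big).$$

The second term of (1) is the Nash social welfare of the exposures, a standard fairness criterion. Here it drives exploration, by making each plan reach the communities that the unknown optimum would serve.

### 2.3 Regret Bound Analysis

**Proposition 1 (Regret of the Fair Rollout).** *For every map, cost vector and budget, and all responses in $\mathcal L$,*
$$\mathrm{Reg}\le97\sum_{t=1}^T\alpha_t\min\{1,r_{t-1}\}.$$

Define
$$\psi(r)=\max\{\nu r^{-3/2},\ \eta/r\}.$$
This is the fraction of a plan that must be built to learn to accuracy $r$. Let $R_T$ be the value of $R$ for which the recursion
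$$\beta_0=R,\qquad\beta_k=R/\psi(\beta_{k-1})\tag{2}$$
ends at $\beta_{T-1}=1$. It exists and is unique, since $\beta_{T-1}$ increases continuously from $0$ to $\infty$ with $R$.

**Theorem 2 (Minimax Regret for Linear Responses).**

*(a) For every $T$, $\quad16^{-T}R_T\lesssim\mathcal R_T(\mathcal L)\lesssim T^{4/3}R_T$.*

*(b) If $\eta\le\nu$, that is, $J\ge\sqrt{\kappa n}/\sigma$, then uniformly in $T$,*
$$\mathcal R_T(\mathcal L)\asymp R_T=\Big(\frac{\sigma^2\kappa}n\Big)^{\theta_T},\qquad\theta_T=\frac{3^{T-1}-2^{T-1}}{3^T-2^T}.$$

*(c) In all cases, $\quad\nu^{2/3}+\eta\lesssim\mathcal R_\infty(\mathcal L)\lesssim\nu^{2/3}+\eta\log(2/\eta)$. If $\eta\le\nu^{2/3}$, the lower bound holds even when treatments can be set freely and at no cost in every window.*

*The fair rollout attains all three upper bounds.*

| Phases $T$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| Exponent $\theta_T$ | 1/5 | 5/19 | 19/65 | 65/211 | 1/3 |

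Part (b) includes the regime $J\propto n$ of Kim et al. In that regime, one round of installations followed by one augmentation cannot beat $n^{-1/5}$, whatever design and estimator are used. Once $(3/2)^T\ge1+\log(1/\nu)$, the rate is $n^{-1/3}$ and irreversibility costs only a constant factor.

By part (c), the minimax regret vanishes if and only if $\nu\to0$ and $\eta\to0$. Without interference, $\eta=1$ and it does not vanish. Interference makes learning possible, because treated plants reveal the responses of the communities they share with untreated plants.

Consistency does not require stable baselines.

**Corollary 3 (Unit-Specific Trends).** *Suppose each $b_i$ in (O1) is the window average of an arbitrary 1-Lipschitz function of time. For linear responses, the fair rollout attains $\mathrm{Reg}\lesssim\nu^{1/2}+\eta\log(2/\eta)$.*

### 2.4 Policy Learning under Nonlinear Exposure Models

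Call $\mathcal G$ *rigid* if the zero function is its only member that vanishes on an interval $[0,x_0]$ with $x_0>0$. For a convex symmetric class, this says that each curve is determined by its values near zero.

**Theorem 4 (Learnability).** *Fix $\kappa$ and $\sigma$. Let $\mathcal G\subset C[0,1]$ be compact and convex, with $\mathcal G=-\mathcal G$. Then $\mathcal R_\infty(\mathcal G)\to0$ as $n,J\to\infty$ if and only if $\mathcal G$ is rigid. Otherwise $\liminf\mathcal R_\infty(\mathcal G)>0$, even with noiseless outcomes and known baselines.*

The criterion does not depend on the size of the class. Bounded analytic classes and quasi-analytic classes are infinite-dimensional and rigid. Hölder balls of every order are not rigid, and neither is a ball of splines with one interior knot. The obstruction is due to irreversibility: with free, reversible experiments every compact class is learnable (Appendix A.5).

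Learnability can nevertheless be slow. For $\rho>1$, let
$$\mathcal G_\rho=\Big\{x\mapsto\sum_{k\ge1}a_kx^k:\ |a_k|\le\rho^{-k}\Big\}.$$

**Theorem 5 (Minimax Regret for Analytic Responses).** *Fix $\kappa$, $\sigma$ and $\rho$. If $n\to\infty$ and $\log J/\sqrt{\log n}\to\infty$, then*
$$\mathcal R_\infty(\mathcal G_\rho)=\exp\Big\{-(1+o(1))\sqrt{\tfrac12\log\rho\,\log n}\Big\}.$$
*The rate is attained with $O(\sqrt{\log n})$ phases.*

## 3. Discussion

A regulator who must learn by building can approach the clean-slate optimum. With linear responses, the effect model can be dropped, and a few phases recover the minimax rate of free experimentation. The shape of the response matters much more than its variation across communities. Analytic responses rule out every polynomial rate, and threshold curves can rule out consistency.

There are several limitations. We assume that the planner controls the rollout, that effects appear within a window, and that the map and costs are known. The results therefore do not apply to a single observational cross-section such as the one Kim et al. analyze. The upper bounds hold for every network, but the lower bounds are worst-case, and a particular network may be easier. The constants are not optimized, and a logarithmic gap remains in the $\eta$ term of Theorem 2(c). Finally, the planner for nonlinear responses ends with a combinatorial maximization that may be computationally hard.

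## Appendix A. Proofs

### A.1 Proof of Proposition 1

Note that $|v_j|\le\eta$ and $\sum_j|v_j|\le1$. Order the plants with $v_j>0$ by decreasing $v_j/c_j$, breaking ties once and for all. Let $\pi^*(A)$ be the greedy maximizer of $v\cdot p$ over $K(A)$. For $j\notin A$ with $v_j>0$, its $j$th coordinate is
$$\big[C-\text{cost of }(A\cup\{\text{predecessors of }j\})\big]/c_j,$$
truncated to $[0,1]$. Its other coordinates are zero. Hence $\pi^*(A)$ is coordinatewise nonincreasing in $A$. Put $U(A)=v\cdot A+v\cdot\pi^*(A)$, so that $U(0)$ is at least the oracle value.

**Lemma 1 (Cost of a Partial Build).** *Let $S\in K(A)$ be a set, and let $B\subseteq S$ contain each element with probability $\alpha$. Then*
$$U(A)-\mathbb E\,U(A+B)\le\alpha\,v\cdot(\pi^*(A)-S).$$

*Proof.* Write $\pi=\pi^*(A)$, $d^+=(S-\pi)_+$ and $d^-=(\pi-S)_+$. Let $d^+_B$ be $d^+$ with the coordinates outside $B$ set to zero. Put $\zeta=(c\cdot d_B^+)/(c\cdot d^+)$, or $\zeta=\alpha$ if $d^+=0$. Then $\zeta\in[0,1]$ and $\mathbb E\zeta=\alpha$.

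The vector $\pi'=\pi+d_B^+-\zeta d^-$ satisfies $B\le\pi'\le1-A$ and
$$c\cdot\pi'=(1-\zeta)\,c\cdot\pi+\zeta\,c\cdot S\le C-c\cdot A.$$
So $\pi'-B\in K(A+B)$, and $U(A+B)\ge v\cdot A+v\cdot\pi'$. Finally, $\mathbb E\pi'=(1-\alpha)\pi+\alpha S$. ∎

Write $\pi_t=\pi^*(A_{t-1})$. Define $G_0=\sum_j|v_j|\le1$ and, for $1\le t<T$,
$$G_t=\sum_j(\hat v_{tj}-v_j)_++\sum_j\pi_{tj}(v_j-\hat v_{tj})_+ .$$
For $1\le t\le T$, define
$$q_{tj}=\frac1n\sum_i\frac{W_{ij}}{(Wp_t)_i+r_t},\qquad Q_t=q_t\cdot\pi_t .$$

**The plan is nearly optimal and covers the optimum.** Let $\lambda_t=48r_{t-1}$. The first-order condition for (1) in the direction of $\pi_t$ is
$$(\hat v_{t-1}+\lambda_tq_t)\cdot(\pi_t-p_t)\le0.$$
Also $q_t\cdot p_t\le1$. Since $\pi_t\le\pi_{t-1}$ for $t\ge2$, we have $(v-\hat v_{t-1})\cdot(\pi_t-p_t)\le G_{t-1}$, and this holds for $t=1$ as well. Therefore
$$v\cdot(\pi_t-p_t)+\lambda_tQ_t\le\lambda_t+G_{t-1}.\tag{3}$$
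Both terms on the left are nonnegative.

**Coverage controls the next estimate.** Fix $t<T$, condition on the earlier phases, and drop the index $t$. Let $I=\{i:h_i\ge\alpha(u_i+r)/4\}$. We first show that
$$\mathbb P(i\notin I)\le6r/(u_i+r).\tag{4}$$
This is trivial if $u_i<5r$, so suppose $u_i\ge5r$. Take $\tilde S$ from Lemma 4 and let $\tilde h_i=\sum_jW_{ij}\tilde S_jX_j$, where the $X_j$ are the independent Bernoulli$(\alpha)$ variables of Step 2. Then $\tilde h_i$ has mean $\alpha u_i$ and variance at most $\eta\alpha u_i$. Moreover $h_i\ge\tilde h_i-\eta\ge\tilde h_i-\alpha r$. So $i\notin I$ forces $\tilde h_i<\alpha u_i/2$. By Chebyshev's inequality this has probability at most $4\eta/(\alpha u_i)\le4r/u_i$, which gives (4).

Write $D_i=\tau_ih_i+d_i+\xi_i$, where the drift satisfies $|d_i|\le\delta$. Given $B$, the noise $\xi$ has mean zero and covariance at most $(4\sigma^2/s)I_n$. Then
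$$\hat v_j-v_j=N_j+M_j-F_j-2rq_j,$$
where
$$N_j=\frac1n\sum_{i\in I}\frac{W_{ij}\xi_i}{h_i},\qquad M_j=\frac1n\sum_{i\in I}\frac{W_{ij}d_i}{h_i},\qquad F_j=\frac1n\sum_{i\notin I}W_{ij}(1+\tau_i)\ge0.$$
We have $|M_j|\le4\delta q_j/\alpha\le rq_j$, and $\mathbb EF_j\le12rq_j$ by (4). Using $\sigma^2\eta/n=\nu^2/J$ and $\nu^2\le s\alpha^2r^3$,
$$\mathbb EN_j^2\le\frac{64\sigma^2}{s\alpha^2n^2}\sum_i\frac{W_{ij}^2}{(u_i+r)^2}\le\frac{64\sigma^2\eta\,q_j}{s\alpha^2nr}\le\frac{64r^2q_j}J.$$
Let $Z_j=(|N_j|-rq_j)_+$. It vanishes if $q_j=0$ and is otherwise at most $N_j^2/(4rq_j)$. Hence $\mathbb EZ_j\le16r/J$. Furthermore,
$$-Z_j-4rq_j-F_j\le\hat v_j-v_j\le Z_j.$$
Each plant contributes to at most one of the two sums in $G_t$. So $G_t\le\sum_jZ_j+\sum_j\pi_j(4rq_j+F_j)$, and
$$\mathbb EG_t\le16r_t(1+\mathbb EQ_t).\tag{5}$$

**Conclusion.** If $\mathbb EG_{t-1}\le48r_{t-1}$, then (3) gives $\mathbb EQ_t\le2$, and (5) gives $\mathbb EG_t\le48r_t$. By induction and (3), $\mathbb E\,v\cdot(\pi_t-p_t)\le96r_{t-1}$ for all $t\le T$. Rounding loses at most $\eta\le r_{t-1}$ in expectation, and $v\cdot(\pi_t-S_t)\le1$ always. Thus
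$$\mathbb E\,v\cdot(\pi_t-S_t)\le97\min\{1,r_{t-1}\}.$$
Now apply Lemma 1 to each term of the sum in
$$U(0)-v\cdot A_T=\sum_{t<T}\{U(A_{t-1})-U(A_t)\}+v\cdot(\pi_T-S_T).\qquad∎$$

### A.2 Proof of the Upper Bounds in Theorem 2 and of Corollary 3

Take $R=R_T$ in (2). If $\psi(R)>1$, the sequence $\beta_k$ would decrease, forcing $R\ge1$ and hence $\psi(R)\le1$. So $\psi(R)\le1$, the sequence is nondecreasing, and $\psi(\beta_k)\le1$ for all $k$.

**(a)** For $t<T$, take $\alpha_t=\psi(\beta_{T-1-t})$ and $s_t=1/T$. Then $r_t\le2T^{1/3}\beta_{T-1-t}$ for $0\le t<T$. By (2), each term in Proposition 1 is at most $2T^{1/3}R$.

**(b)** Here $\psi(r)=\nu r^{-3/2}$ on $(0,1]$. Solving (2) gives
$$\beta_k=\nu^{2/3}\big(R\nu^{-2/3}\big)^{2\{(3/2)^{k+1}-1\}},$$
so $\beta_{T-1}=1$ yields $R=\nu^{2\theta_T}$.

Take $\alpha_t=16^{t-T}\psi(\beta_{T-1-t})$ and $s_t=2^{t-T}$. The first term of $r_t$ equals $w_t=8^{T-t}\beta_{T-1-t}$. The second is at most $\nu/\alpha_t\le w_t^{3/2}$. Hence $\min\{1,r_t\}\le2w_t$, which also holds for $t=0$. The $t$th term in Proposition 1 is then at most $16\cdot2^{t-T}R$, and the sum is at most $32R$.

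**(c) and Corollary 3.** Take $T=1+\lceil\log_2(1/\eta)\rceil$ and $\alpha_t=2^{t-T}$. Then $\alpha_1\le\eta$ and
$$\alpha_{t+1}r_t=2\big\{(\nu^2\alpha_t/s_t)^{1/3}+\eta+4\delta_t\big\}.$$
For (c), take $s_t=\alpha_t^{1/2}/3$. For Corollary 3, take $s_t=\nu^{1/2}\alpha_t^{1/4}/6$ and $\delta_t=s_t/2$. In both cases $\sum_ts_t\le1$, and summing the geometric series gives the result. ∎

### A.3 Proof of the Lower Bounds in Theorem 2

**Lemma 2.** *Let $a_0\ge\max\{\nu^{2/3},\eta\}$ and $a_k=16^ka_0/\psi(a_{k-1})$. If $a_{T-1}\le1/2$, then $\mathcal R_T(\mathcal L)\gtrsim a_0$.*

*Proof.* The function $r\psi(r)$ is nonincreasing and $\psi(a_0)\le1$. By induction, $a_k\ge16a_{k-1}$.

**The network.** Let $J'>J/2$ be the largest power of two not exceeding $J$. For $0\le k<T$, let $m_k$ be the power of two in $[a_k/\eta,\,2a_k/\eta)$. Then $1\le m_k\le J'$. Partition the first $J'$ plants into consecutive *level-$k$ blocks* of size $m_k$. These partitions are nested.

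Put $w_k=2^{-k-1}$. Give each level-$k$ block its own set of $n_k=\lfloor w_kna_k/\kappa\rfloor$ outcome units. For these units, $W_{ij}=a_k/m_k$ if $j$ is in the block. All other entries of $W$ are zero. Then (N1) holds. There are at most $\kappa/a_k$ blocks at level $k$, so at most $n$ units are used in total. Set $b=0$ and make the budget large enough to treat every plant.

Each block $\Gamma$ receives an independent sign $\chi_\Gamma$, and its units have $\tau_i=\chi_\Gamma$. At level $k$, the values $+1$ and $-1$ each have probability $2^{-k-3}$, and otherwise the sign is zero. We bound the regret averaged over this prior.

Let $\Gamma_k(j)$ be the level-$k$ block containing $j$. Then
$$v_j=\sum_k\mu_k\chi_{\Gamma_k(j)},\qquad\mu_k=\frac{n_ka_k}{nm_k}\in\Big[\frac{w_ka_k}{4J},\ \frac{w_ka_k}J\Big].$$
The lower limit uses $w_kna_k/\kappa\ge\nu^{-4/3}/2\ge1$. Since $w_ka_k\ge8w_{k-1}a_{k-1}$ and $\frac14-\frac17>\frac1{10}$, the highest nonzero sign dominates. If that sign is at level $k$, then $v_j$ has the same sign and
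$$|v_j|\ge w_ka_k/(10J).\tag{6}$$
The regret is the sum of $|v_j|$ over the wrongly decided plants.

**A pigeonhole argument.** Draw $j$ uniformly from the $J'$ plants, independently of everything else, and write $\chi_k=\chi_{\Gamma_k(j)}$. Let $t_k$ be the first phase after which the treated fraction of $\Gamma_k(j)$ exceeds $\psi(a_k)/2$, with $t_k=\infty$ if there is none. Define
$$E_0=\{t_0\ge T\},\qquad E_k=\{t_{k-1}\le\min(t_k,T)\}\quad(1\le k<T).$$
If none of these events occurred, we would have $T>t_0>t_1>\dots>t_{T-1}\ge1$, which is impossible.

All the $\chi_k$ vanish with probability at least $1/2$. Let $E_k'=E_k\cap\{\chi_l=0\text{ for all }l>k\}$. Since $\sum_k2^{-k-2}\le1/2$, some $k$ satisfies
$$\mathbb P(E_k'\mid\chi_k=0)\ge2^{-k-2}.\tag{7}$$

**The sign is not learned in time.** Consider a window before phase $t_k$. If $\psi(a_k)=\eta/a_k$, at most $m_k\eta/(2a_k)<1$ plants of $\Gamma_k(j)$ are treated, so its units have zero exposure. Otherwise their exposure is at most $\nu a_k^{-1/2}$. In either case, changing $\chi_k$ from $0$ to $\pm1$ moves the mean outcome vector by a squared distance of at most $n_k\nu^2/a_k\le\sigma^2$.

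Apply Lemma 5 conditionally on $j$ and the other signs, and then apply Jensen's inequality. This gives
$$\mathbb P(E\mid\chi_k=\pm1)\ge\mathbb P(E\mid\chi_k=0)^2/e\tag{8}$$
for each sign and each event $E$ determined by $j$, the other signs, and the installations through phase $\min(t_k,T)$.

**Case $k\ge1$.** By (7) and (8), the event $F=E_k'\cap\{\chi_k=-1\}$ has probability at least $2^{-k-3}4^{-k-2}/e$. It depends on $j$ only through $\Gamma_{k-1}(j)$. On $F$, every plant in that block is harmful and satisfies (6), and more than a fraction $\psi(a_{k-1})/2$ of them are treated irreversibly. Summing over the level-$(k-1)$ blocks, the average regret is at least
$$J'\,\mathbb P(F)\,\frac{\psi(a_{k-1})}2\,\frac{w_ka_k}{10J}\gtrsim16^{-k}\psi(a_{k-1})\,a_k=a_0.$$

**Case $k=0$.** For some $z\in\{0,1\}$, the event $E_0'\cap\{A_{Tj}=z\}$ has probability at least $1/8$ given $\chi_0=0$. By (8), it has probability at least $1/(64e)$ given the sign that makes $z$ the wrong decision. That sign has prior probability $1/8$, so (6) gives average regret $\gtrsim a_0$. ∎

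**(c)** Let one plant have $H_{i1}=\kappa$ for all $i$, and let the other columns be zero. Let the $\tau_i$ be all $+1$ or all $-1$. The data carry no information until this plant is treated, so the regret is at least $\eta/2$ under one of the two signs. This suffices if $\eta>\nu^{2/3}$.

If $\eta\le\nu^{2/3}$, use the network of Lemma 2 with one level and $a_0=\nu^{2/3}\le1/2$. Under any treatment, changing one sign from $0$ to $\pm1$ moves the mean by a squared distance of at most $n_0a_0^2\le\sigma^2$. So (8) holds for the final decision, however the experiments are run. The argument of Case $k=0$, applied to $\{A_{Tj}=z\}$, gives regret $\gtrsim\nu^{2/3}$.

**(a) and (b)** Put $a_0=\gamma R_T$, with $\gamma=16^{-T}$ in (a) and $\gamma=1/256$ in (b). If $a_0<\max\{\nu^{2/3},\eta\}$, part (c) already gives regret $\gtrsim a_0$. Otherwise we need only check that $a_{T-1}\le1/2$ in Lemma 2.

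Let $y_k=a_k/\beta_k$, so that $y_0=\gamma$ and $y_{T-1}=a_{T-1}$. Since $\psi(yr)\ge\psi(r)/y$ for $y\le1$, induction gives $y_k\le16^k\gamma y_{k-1}\le\gamma$ in (a). In (b), $y_k=16^k\gamma y_{k-1}^{3/2}$, so $y_k=256^{-k-1}$. ∎

*Remark 3.* Harmful scrubbers are not essential to these bounds. Replace $\tau$ by $(1+\tau)/2$ and add a disjoint copy of the network with $\tau=1/2$. Use unit costs and a budget equal to the number of nonzero columns in one copy. These columns all have the same sum, so the regret is at least a quarter of the original. Doubling $n$, $J$ and $\kappa$ in this way leaves $\nu$ and $\eta$ unchanged.

### A.4 Pilot Helper Lemma

Let $\omega(x)=\sup\{|g(y)-g(y')|:g\in\mathcal G,\ |y-y'|\le x\}$. Fix $\alpha\in(0,1)$ and an integer $m\ge1$, and suppose $J\ge1/\alpha$. Put
$$p_j=\frac\alpha4\min\Big\{1,\frac C{Jc_j}\Big\},\qquad u=Wp,\qquad x_i=\min\Big\{1,\sqrt{8\kappa u_i/\alpha}\Big\}.$$
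Every affordable $A$ satisfies $(WA)_i\le x_i$. Indeed, by the Cauchy–Schwarz inequality,
$$(WA)_i^2\le u_i\sum_j\frac{W_{ij}A_j}{p_j}\le\frac{4u_i}\alpha\sum_jW_{ij}A_j\Big(1+\frac{Jc_j}C\Big)\le\frac{8\kappa u_i}\alpha.$$

Take independent uniform variables $U_j$ on $[0,1]$. For $1\le l\le m$, set $P_l=\{j:U_j\le lp_j/m\}$ and $z_{il}=(WP_l)_i$. Each $z_{il}$ has mean $lu_i/m$ and variance at most $\eta$. By Markov's inequality, each of the following fails with probability at most $1/4$:
$$c\cdot P_m\le\alpha C,\qquad|P_m|\le\alpha J,\qquad\frac1n\sum_{i,l}(z_{il}-lu_i/m)^2\le4m\eta.$$
Fix a realization that satisfies all three.

Call unit $i$ *regular* if $x_i>\alpha$ and $|z_{il}-lu_i/m|\le\eta^{1/4}$ for all $l$. At most a fraction $4m\sqrt\eta$ of the units violate the second condition. Regular units satisfy
$$u_i\ge\alpha x_i^2/(8\kappa)\ge u_{\min}:=\alpha^3/(8\kappa).$$

**Lemma 3.** *Suppose each regular unit has polynomials $\phi_{i1},\dots,\phi_{im}$, of degree at most $d$ and with coefficients bounded in absolute value by $M$, such that*
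$$\Big|g(x)-\sum_l\phi_{il}(x)g(z_{il})\Big|\le\Delta\qquad\text{for all }g\in\mathcal G,\ x\in[0,x_i].$$
*Then a planner with $m+1$ phases attains*
$$\mathrm{Reg}\le3\omega(3\kappa\alpha)+2\Delta+8m\,\omega(1)\sqrt\eta+4m^{3/2}(d+1)M\kappa^d\sigma/\sqrt n.\tag{9}$$

*Proof.* Install $P_1,\dots,P_m$ in turn. Use a window of length $1/(m+1)$ before the first phase and after each of these phases. Subtracting from the first window gives $D_{il}=g_i(z_{il})+\xi_{il}$, where each vector $\xi_{\cdot l}$ has covariance at most $4m\sigma^2I_n$. Set $\phi_{il}=0$ for irregular units. In the last phase, maximize
$$\hat V(A)=\frac1n\sum_{i,l}\phi_{il}\big((WA)_i\big)D_{il}$$
over affordable $A\supseteq P_m$.

Uniformly over affordable $A$, the bias of $\hat V(A)$ is at most $\Delta+\omega(\alpha)+4m\,\omega(1)\sqrt\eta$. For the noise, fix $l$ and a power $k\le d$, and let $f_i$ be the coefficient of $x^k$ in $\phi_{il}$. Expanding the power,
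$$\mathbb E\sup_A\Big|\frac1n\sum_if_i\xi_{il}(WA)_i^k\Big|\le\sum_{j_1,\dots,j_k}\mathbb E\Big|\frac1n\sum_if_i\xi_{il}W_{ij_1}\cdots W_{ij_k}\Big|\le2M\kappa^k\sigma\sqrt{m/n}.$$
There are $m(d+1)$ such terms.

Finally, take an optimal set $A^*$. Delete its $\lceil\alpha J\rceil$ most expensive plants, or all of them if there are fewer, and then add $P_m$. The deletion saves at least a fraction $\alpha$ of the cost, so the resulting set $A'$ is affordable. It differs from $A^*$ in at most $3\alpha J$ plants, so $V(A')\ge V(A^*)-\omega(3\kappa\alpha)$. The planner's choice is worse than $A'$ by at most $2\sup_A|\hat V(A)-V(A)|$, with the supremum over affordable sets. ∎

### A.5 Proof of Theorem 4

**Sufficiency.** By compactness, $\omega(x)\to0$ as $x\to0$. Given $\gamma>0$, choose $\alpha$ with $\omega(3\kappa\alpha)\le\gamma$. Let $\mathcal E$ be the linear span of the evaluation functionals at points of $[0,u_{\min}]$.

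Fix $x\in[0,1]$. The map $(\ell,g)\mapsto g(x)-\ell(g)$ is continuous and affine in each argument, $\mathcal E$ is convex, and $\mathcal G$ is compact and convex. Under these conditions the minimax theorem of Sion (1958) gives
$$\inf_{\ell\in\mathcal E}\max_{g\in\mathcal G}\{g(x)-\ell(g)\}=\max_{g\in\mathcal G}\inf_{\ell\in\mathcal E}\{g(x)-\ell(g)\}=0.$$
The last equality holds because the inner infimum is $-\infty$ unless $g$ vanishes on $[0,u_{\min}]$, in which case $g=0$ by rigidity. By symmetry, some $\ell\in\mathcal E$ has $|g(x)-\ell(g)|\le\gamma$ for all $g\in\mathcal G$.

By equicontinuity, there is a degree $d$ at which every $g\in\mathcal G$ is within $\gamma$ of its Bernstein polynomial. Replace each value $g(k/d)$ in that polynomial by its approximation from $\mathcal E$. We obtain finitely many points $y_k\in[0,u_{\min}]$ and polynomials $\varphi_k$ of degree at most $d$ with
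$$\sup_{x\in[0,1]}\Big|g(x)-\sum_k\varphi_k(x)g(y_k)\Big|\le2\gamma\qquad\text{for all }g\in\mathcal G.$$
For a regular unit, each $y_k$ lies within $1/m+\eta^{1/4}$ of some $z_{il}$. Assign $k$ to one such $l$, and let $\phi_{il}$ be the sum of the $\varphi_k$ assigned to $l$. Lemma 3 applies with
$$\Delta=2\gamma+\omega(1/m+\eta^{1/4})\sum_k\|\varphi_k\|_\infty,$$
and with $M$ and $d$ independent of $n$, $J$, $H$, $c$ and $C$. Choose $m$ large, and then let $n,J\to\infty$. By (9), $\limsup\mathcal R_\infty(\mathcal G)\le9\gamma$.

**Necessity.** Let $g\ne0$ vanish on $[0,x_0]$, with $x_0\in(0,1)$ maximal. Choose $a\in(0,x_0)$ with $x_0+3a<1$. Replacing $g$ by $-g$ if necessary, choose $x_1\in(x_0,x_0+a)$ with $g(x_1)>0$.

For large $J$, take disjoint sets of plants $S_0,S_1,S_2$ with $|S_0|=\lfloor(x_0-a)J\rfloor$ and $|S_1|=|S_2|=\lceil2aJ\rceil$. Form two groups of $\lfloor n/2\rfloor$ outcome units. In group $k$, let $H_{ij}=1$ for $j\in S_0\cup S_k$. All other entries are zero. Use unit costs and $C=\lfloor x_1J\rfloor$. One group, chosen at random, has response $g$, and the other has response zero. The oracle value is at least $g(x_1)/2-o(1)$.

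If the exposure of group $k$ exceeds $x_0$, more than $aJ$ plants of $S_k$ have been treated. The exposure of the other group can then never exceed $x_1-a<x_0$. Until one of the exposures exceeds $x_0$, the data do not depend on which group responds. So the planner's value is zero with probability at least $1/2$, and its regret is at least $g(x_1)/4-o(1)$. ∎

*Remark 4.* If the pilot could be undone and refunded, we could take $p_j=1$, so that $u_i$ is the largest possible exposure of unit $i$. For $u_i>\alpha$, let the $\phi_{il}$ be the degree-$m$ Bernstein basis on $[0,u_i]$. Then $\Delta\le2\omega(m^{-1/2})+\omega(\eta^{1/4})$, and the proof of Lemma 3 gives vanishing regret for every compact class.

### A.6 Proof of Theorem 5

Write $\ell=\sqrt{\frac12\log\rho\,\log n}$. In this proof, $O(\cdot)$ may depend on $\kappa$, $\sigma$ and $\rho$.

**Upper bound.** Fix $\gamma\in(0,1)$, and put $L=(1-\gamma)\ell$, $\alpha=e^{-L}$ and $m=\lceil L/\log\rho\rceil$. By the condition on $J$, eventually $\eta^{1/4}\le u_{\min}/(4m)$. For a regular unit, consecutive nodes among $0=z_{i0},z_{i1},\dots,z_{im}$ are then at least $u_i/(2m)$ apart. The nodes are at most $2u_i$. This is at most $\alpha x_i$, because $u_i\le\alpha/4$ always and $u_i=\alpha x_i^2/(8\kappa)$ when $x_i<1$.

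Let $d_i=\lceil L/\log(\rho/x_i)\rceil\le m$. Let the $\phi_{il}$ be the Lagrange basis polynomials for $z_{i0},\dots,z_{id_i}$, with $\phi_{il}=0$ for $l>d_i$. The term with $l=0$ drops out because $g(0)=0$.

The interpolation error at $x$ is the divided difference $g[z_{i0},\dots,z_{id_i},x]$ times $\prod_{l=0}^{d_i}(x-z_{il})$. Monomials have nonnegative divided differences at nonnegative nodes. So this divided difference is bounded in absolute value by that of $\sum_k(x/\rho)^k=\rho/(\rho-x)$, which equals $\rho/\{(\rho-x)\prod_l(\rho-z_{il})\}$. On $[0,x_i]$ the error is therefore at most
$$\frac\rho{\rho-1}\Big(\frac{x_i}{\rho-\alpha}\Big)^{d_i+1}\le\frac\rho{\rho-1}\,\alpha\,(1-\alpha)^{-m-1}=O(\alpha).$$

The coefficients of $\phi_{il}$ are bounded by $(4m/u_i)^{d_i}\le\{32\kappa m/(\alpha x_i^2)\}^{d_i}$. Since $x_i>\alpha$, we have $d_i\log(1/x_i)\le2L$. Hence
$$\log M\le mL+O(L\log L)=\tfrac12(1-\gamma)^2\log n+o(\log n).$$
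With $d=m$, the last term of (9) is at most a negative power of $n$. The other terms are $O(\alpha)$, since $\mathcal G_\rho$ is uniformly Lipschitz. So the regret is $O(e^{-(1-\gamma)\ell})$ for every $\gamma$.

**Lower bound.** Let $H_{ij}=1$ for all $i,j$, and let the budget cover every plant. The common exposure $x$ is then the treated fraction. Put $k=\lceil\ell/\log\rho\rceil$ and $z=n^{-1/(2k)}$. For large $n$, we have $k\ge3$, $e^{-\ell}\le z\le1/2$ and $\rho^{-k}\ge e^{-\ell}/\rho$. Let all units have the same response, equal to one of
$$g_\pm(x)=-\rho^{-2}x(1-x)\pm\rho^{-k}x^k\in\mathcal G_\rho.$$
Let $E$ be the event that $x$ ever exceeds $z$. Before that happens, the two mean vectors have squared distance at most $4n(z/\rho)^{2k}=4\rho^{-2k}$, which is at most $\sigma^2$ for large $n$. By Lemma 5, either $\mathbb P_+(E^c)\ge1/2$ or $\mathbb P_-(E)\ge1/(4e)$.

Under $g_+$, treating every plant has value $\rho^{-k}$, while $g_+\le0$ on $[0,z]$. So the loss on $E^c$ is at least $\rho^{-k}$.

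Under $g_-$, the optimal value is zero, and on $E$ the final exposure exceeds $z$. If it is at most $1-1/k$, the loss is at least $\rho^{-2}\min\{z,1/k\}/2$. Otherwise the loss is at least $\rho^{-k}/4$.

In either case the regret is at least $e^{-\ell-O(1)}$. ∎

### A.7 Additional Helper Results

The first result is a cost-weighted form of the rounding of Deville and Tillé (1998) and Srinivasan (2001).

**Lemma 4 (Dependent Rounding).** *For $p\in K(A)$ there is a random $\tilde S\in K(A)$ with at most one fractional coordinate, such that $\mathbb E\tilde S=p$ and $\mathbb E\tilde S_j\tilde S_k\le p_jp_k$ for $j\ne k$. The rounded set $S=\lfloor\tilde S\rfloor$ lies in $K(A)$.*

*Proof.* While two coordinates $j,k$ are fractional, move along $\pm(c_ke_j-c_je_k)$ until one of them reaches $0$ or $1$. Choose the direction at random so that the mean is preserved. Each step preserves the cost. The two increments have opposite signs, so the expected product of coordinates $j$ and $k$ cannot increase. All other products of two distinct coordinates keep their expectations. ∎

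**Lemma 5 (Change of Measure).** *Run a planner up to a stopping time under two models $\mathbb P$ and $\mathbb P'$ of the form (O1). Suppose that in every window until then, the mean vectors satisfy $\|\mu-\mu'\|^2\le\sigma^2$. Then $\mathbb P'(E)\ge\mathbb P(E)^2/e$ for every event $E$ determined by those windows and the planner's randomization.*

*Proof.* Let $\Lambda$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$. A window of length $s$ multiplies $\Lambda^2$ by a factor whose conditional mean under $\mathbb P'$ is $\exp(s\|\mu-\mu'\|^2/\sigma^2)\le e^s$. So $\Lambda^2e^{-\sum s}$ is a nonnegative supermartingale. The lengths sum to at most one, so $\mathbb E'\Lambda^2\le e$ at the stopping time. By the Cauchy–Schwarz inequality, $\mathbb P(E)^2\le e\,\mathbb P'(E)$. ∎
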